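# A SHORT PROOF OF THE EXISTENCE OF SWITCHING OBSERVERS UNDER THE CONDITIONS OF BOSKOS AND TSINIAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boskos and Tsinias proved that a forward complete time-varying system with linear output admits a switching observer with arbitrarily short look-ahead, provided that a family of Lyapunov inequalities holds on the kernel of the output matrix. We give a short proof of this theorem, based on following the trajectory with smallest initial state among those that reproduce the output recorded so far. Under the same hypotheses, the resulting observer needs no look-ahead and its switching times do not depend on the output. It does use the whole past of the output and an exact minimization. The corresponding results for composite and triangular systems, whose coupling coefficients are almost everywhere nonzero along trajectories, follow in a few lines.

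**Mathematics Subject Classifications.** 93B53, 93B07, 93C10

## I. INTRODUCTION

The Observer Design Problem has a large literature; see the surveys [1],[8]. The present work concerns the main result of Boskos and Tsinias [2, Proposition 2.3]. It extends the Lyapunov approach of [12] and provides a switching observer when no bound on the initial state is known.

The systems under study are

$$\dot x=f(t,x),\qquad (t,x)\in\mathbb R_{\ge0}\times\mathbb R^n \tag{1.1a}$$
$$y=h(t,x),\qquad y\in\mathbb R^k \tag{1.1b}$$

with $f,h$ continuous and $f$ locally Lipschitz in $x$. In [2] the output is $y=H(t)x$, and a Lyapunov inequality is assumed on $\ker H(t)$. The proof there has three stages. The inequality is first extended to all of $\mathbb R^n$ by constructing a noncausal multiplier. This gives a Luenberger observer for initial states in a known ball. Truncated observers for balls of radius $1,2,\dots$ are then joined by induction. The later works [3],[11] follow the same three stages.

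Our proof needs none of them. The difference of two trajectories with the same output already lies in $\ker H(t)$, so the inequality applies to it as it stands. Moreover, the smallest initial state that reproduces the recorded output is no larger than the true one, so no radius has to be guessed.

The ingredients have a history. Selecting a state compatible with past measurements by minimizing a cost is the classical principle of set-valued and full information estimation [8]; convergence results under incremental input/output-to-state stability are given in [6],[10]. The interpretation of an inequality on the kernel as a detectability condition appears in [7],[9]. Observers that reconstruct the state from a recorded output and then reset a copy of the plant are built, under observability assumptions, in [5],[13]. Our contribution is to show that these ideas, with a suitable choice of switching times, prove the theorem of [2] directly and remove its look-ahead.

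Section II contains the proof (Propositions 2.1 and 2.2). Section III treats the composite systems

$$\dot x_1=f_1(t,x_1)+a(t,x_1)\mathsf B(t,x_1)x_2,\qquad \dot x_2=f_2(t,x_1,x_2),\qquad y=x_1 \tag{1.2}$$

with $(x_1,x_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, and Section IV the triangular systems

$$\begin{aligned}\dot x_i&=f_i(t,x_1,\dots,x_i)+a_i(t,x_1)x_{i+1},\quad i=1,\dots,n-1,\\ \dot x_n&=f_n(t,x_1,\dots,x_n),\qquad y=x_1\end{aligned}\tag{1.3}$$

with $x_i\in\mathbb R$. These are existence results, and we make no claim about noise or computational cost. The Appendix, which is not used elsewhere, shows that an observer of the Luenberger form used in [2] can also be obtained briefly.

*Notations and Definitions*

A prime denotes transposition, $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $B_R:=\{x:|x|\le R\}$. Local Lipschitz conditions are understood to hold uniformly for $t$ in compact sets. A set-valued map $t\mapsto Q(t)\subset\mathbb R^\ell$ has the *Compactness Property* (**CP**) if, whenever $t_\nu\to t$ and $q_\nu\in Q(t_\nu)$, a subsequence of $(q_\nu)$ converges to a point of $Q(t)$. The following notions come from [2].

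**Definition 1.1.** *Let $\emptyset\ne M\subset\mathbb R^n$. System (1.1a) is $M$-forward complete if, for some function $\beta$ that is continuous and nondecreasing in each argument, its solutions satisfy*

$$|x(t,t_0,x_0)|\le\beta(t,t_0,|x_0|),\qquad \forall t\ge t_0\ge0,\ x_0\in M. \tag{1.4}$$

We write $Y(t_0,M)$ for the set of outputs of the solutions that start in $M$ at time $t_0$.

**Definition 1.2.** *A time-dependent map, assigned to each $y\in Y(t_0,M)$, is $\tau$-noncausal if its value at time $t$ is determined by the restriction of $y$ to $[t_0,t+\tau]$. It is causal if this holds with $\tau=0$.*

**Definition 1.3.** *A switching observer at $t_0$ assigns to each $y\in Y(t_0,M)$ times $t_0=t_1<t_2<\cdots$ tending to $\infty$, continuous maps $g_m:[t_{m-1},t_{m+1}]\times\mathbb R^n\times\mathbb R^k\to\mathbb R^n$, $m\ge1$, and a nonempty set $\bar M\subset\mathbb R^n$, with the following property. The solutions of*

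$$\dot z_m=g_m(t,z_m,y(t)),\qquad z_m(t_{m-1})\in\bar M \tag{1.5}$$

*exist on $[t_{m-1},t_{m+1}]$, and the estimate $Z(t):=z_m(t)$, $t\in[t_m,t_{m+1})$, satisfies $x(t,t_0,x_0)-Z(t)\to0$ as $t\to\infty$, for every $x_0\in M$ that produces $y$.*

*The Almost Causal Switching Observer Design Problem (AC-SODP) is solvable with respect to $M$ if, for all $t_0\ge0$ and $\tau>0$, there is a switching observer whose maps $g_m$ are $\tau$-noncausal, the switching times being regarded as parameters. The Strong problem (S-SODP) is solvable if the $g_m$ can be taken causal.*

Solvability of the S-SODP clearly implies that of the AC-SODP.

**Remark 1.1.** In [2, Definition 1.1], "causal" and "0-noncausal" both mean independent of the future of $y$, while the window printed for general $\tau$ is $[t,t+\tau]$. Our Definition 1.2 admits past values, as do the gain formula [2, (2.26)] and the later formulation [11, Definition 2.2]. The Appendix proves the main theorem of [2] also when the window $[t,t+\tau]$ is taken literally in hypothesis and conclusion.

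## II. THE GENERAL CASE

Consider an $M$-forward complete system

$$\dot x=f(t,x):=F(t,x,H(t)x),\qquad y=H(t)x \tag{2.1}$$

where $H$ is continuous, and $F(t,x,w)$ is continuous and locally Lipschitz in $(x,w)$. The hypothesis of [2] is the following.

**A3** *There are $\ell\in\mathbb N$, a continuous map $A:\mathbb R_{\ge0}\times\mathbb R^\ell\times\mathbb R^k\to\mathbb R^{n\times n}$, a constant $L>1$ and constants $\varepsilon_R>0$, $R>0$, such that for all $R>0$, $t_0\ge0$ and $\xi>0$ some set-valued map $Q$ on $[t_0,\infty)$ with the CP satisfies both A1 and A2 below.*

**A1** *If $t\ge t_0$, $w\in Y_R(t):=H(t)B_{\beta(t,t_0,R)}$, $|x|\le\beta(t,t_0,R)$ and $|x-z|\le\xi$, then*

$$F(t,x,w)-F(t,z,w)=A(t,q,w)(x-z)\quad\text{for some } q\in Q(t). \tag{2.2}$$

**A2** *For all $s\ge t_0$, $\tau_0>0$ and $y\in Y(t_0,M)$ there are a symmetric $P\in C^1([s,\infty);\mathbb R^{n\times n})$ and a function $d\in C^0([s,\infty);\mathbb R)$, both $\tau_0$-noncausal, with*

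$$P(t)\ge I,\ \ \forall t\ge s;\qquad |P(s)|\le L; \tag{2.3a}$$
$$\int_s^t d(r)\,dr>-\varepsilon_R,\ \ \forall t\ge s;\qquad \int_s^\infty d(r)\,dr=\infty; \tag{2.3b}$$

*and, in case $y\in Y(t_0,B_R\cap M)$,*

$$\begin{gathered}e'P(t)A(t,q,y(t))e+\tfrac12e'\dot P(t)e\le-d(t)\,e'P(t)e,\\ \forall t\ge s,\ e\in\ker H(t),\ q\in Q(t).\end{gathered} \tag{2.3c}$$

We first construct an observer for (1.1) under a detectability property, and then check that A3 implies this property.

**H1** *For every $t_0\ge0$ and $x_0\in M$ there is a function $\gamma:(t_0,\infty)\to\mathbb R_{\ge0}$, tending to zero at infinity, such that*

$$|x(T,t_0,x_0)-\hat x(T)|\le\gamma(T)$$

*whenever $T>t_0$ and $\hat x$ is a solution of (1.1a) on $[t_0,T]$ that satisfies $|\hat x(t_0)|\le|x_0|$ and has the same output as $x(\cdot,t_0,x_0)$ on $[t_0,T]$.*

The function $\gamma$ may depend on $x_0$ in any way, since the observer will not use it.

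**Proposition 2.1.** *If (1.1) is $M$-forward complete and satisfies H1, then the S-SODP is solvable with respect to $M$, with switching times independent of the output.*

**Proof.** By continuous dependence on initial data, (1.4) also holds for initial states in $\operatorname{cl}M$. Fix $t_0\ge0$. Choose a nondecreasing function $\Lambda:[t_0,\infty)\to[1,\infty)$ such that $\Lambda(t)$ is a Lipschitz constant of $f(t,\cdot)$ on $B_{\beta(t,t_0,t)}$, and define the switching times by

$$\int_{t_0}^{t_m}\Lambda(r)\,dr=m-1,\qquad m\ge1. \tag{2.4}$$

Then $t_0=t_1<t_2<\cdots$, and $t_m\to\infty$ because $\Lambda$ is locally bounded.

Let $x(\cdot):=x(\cdot,t_0,x_0)$, $x_0\in M$, have output $y$. For $m\ge3$ the set

$$C_m:=\{v\in\operatorname{cl}M:\ h(t,x(t,t_0,v))=y(t),\ \forall t\in[t_0,t_{m-1}]\}$$

is closed and contains $x_0$. Among its points of least norm let $v_m$ be the lexicographically first, and put $\hat x_m:=x(\cdot,t_0,v_m)$. This trajectory is determined by the restriction of $y$ to $[t_0,t_{m-1}]$.

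Since $|v_m|\le|x_0|$, H1 gives $|x(t_{m-1})-\hat x_m(t_{m-1})|\le\gamma(t_{m-1})$. When $m$ is so large that $t_{m-1}\ge|x_0|$, both $x(t)$ and $\hat x_m(t)$ lie in $B_{\beta(t,t_0,t)}$ for all $t\ge t_{m-1}$, by (1.4). Gronwall's inequality and (2.4) then yield

$$|x(t)-\hat x_m(t)|\le\exp(2)\,\gamma(t_{m-1}),\qquad\forall t\in[t_{m-1},t_{m+1}]. \tag{2.5}$$

It remains to generate $\hat x_m$ by a system of the form (1.5). Fix $C^1$ functions $\chi_m$ with $\chi_m(t_{m-1})=0$ and $\chi_m=1$ on $[t_m,t_{m+1}]$. Set $p_m:=\chi_m\hat x_m$ for $m\ge3$, $p_1=p_2:=0$, and

$$g_m(t,z,w):=f(t,z)+\dot p_m(t)-f(t,p_m(t)),\qquad \bar M:=\{0\}.$$

Each $g_m$ is continuous, locally Lipschitz in $z$ and causal, and the unique solution of (1.5) is $p_m$. Hence $Z=\hat x_m$ on $[t_m,t_{m+1})$ for $m\ge3$, and (2.5) shows that $x(t)-Z(t)\to0$. ∎

The next statement contains the main theorem [2, Proposition 2.3].

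**Proposition 2.2.** *If (2.1) is $M$-forward complete and satisfies A3, then the S-SODP, and hence the AC-SODP, is solvable with respect to $M$. The switching times can be chosen independent of the output.*

**Proof.** We verify H1. Let $x(\cdot):=x(\cdot,t_0,x_0)$, $x_0\in M$, have output $y$. Take $Q$, $P$ and $d$ from A3 for this output, with

$$R:=|x_0|+1,\qquad \xi:=2R\sqrt L\exp(\varepsilon_R),\qquad s:=t_0,\qquad\tau_0:=1,$$

and put

$$\gamma(t):=2R\sqrt L\exp\Big(-\int_{t_0}^td(r)\,dr\Big).$$

By (2.3b), $\gamma(t)<\xi$ for all $t\ge t_0$, and $\gamma(t)\to0$.

Let $T$ and $\hat x$ be as in H1, and set $e:=x-\hat x$ and $V:=e'Pe$. Then $|e(t_0)|\le2R<\xi$. Since the two outputs agree,

$$e(t)\in\ker H(t),\qquad \dot e(t)=F(t,x(t),y(t))-F(t,\hat x(t),y(t)),\qquad\forall t\in[t_0,T]. \tag{2.6}$$

On any interval $[t_0,T_1]\subset[t_0,T]$ where $|e|\le\xi$, relations (2.2), (2.3c) and (2.6) give $\dot V\le-2dV$. By (2.3a), on this interval

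$$|e(t)|^2\le V(t)\le L|e(t_0)|^2\exp\Big(-2\int_{t_0}^td(r)\,dr\Big)\le\gamma^2(t)<\xi^2. \tag{2.7}$$

So there is no first time at which $|e|=\xi$, and (2.7) holds on all of $[t_0,T]$. This proves H1, and Proposition 2.1 applies. ∎

**Remark 2.1.** The proof uses neither the CP, nor the causality properties of $P$ and $d$, nor the standing assumption $0\in\operatorname{cl}M$ of [2]. In [2, Proposition 5.3] the S-SODP is solved under the further requirements that $M$ be closed and that $P,d$ be causal and continuous in $(t,x_0)$. By Proposition 2.2, these are not needed for solvability in the sense of Definitions 1.2 and 1.3.

## III. APPLICATION TO COMPOSITE SYSTEMS (1.2)

Let $f_1,f_2$ be continuous and locally Lipschitz in the state. Let the scalar function $a$ and the $n_1\times n_2$ matrix $\mathsf B$ be $C^1$. The following is a causal version of [2, Corollary 3.1].

**Corollary 3.1.** *Let (1.2) be $M$-forward complete. Assume that A3 holds with $n$, $F(t,x,w)$ and $\ker H(t)$ replaced by $n_2$, $f_2(t,w,x)$ and $\ker\mathsf B(t,y(t))$, and with $Y_R(t)$ the closed ball of radius $\beta(t,t_0,R)$ in $\mathbb R^{n_1}$. Assume also that, for all $t_0\ge0$ and $y\in Y(t_0,M)$,*

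$$a(t,y(t))\ne0\quad\text{for a.e. }t\ge t_0. \tag{3.1}$$

*Then the S-SODP is solvable for (1.2) with respect to $M$.*

**Proof.** Let $x$, $\hat x$ and $T$ be as in H1, so that $\hat x_1=x_1=y$ on $[t_0,T]$, and put $e:=x_2-\hat x_2$. Subtracting the equations for $x_1$ and $\hat x_1$ gives $a(t,y(t))\mathsf B(t,y(t))e(t)=0$. By (3.1) and continuity, $e(t)\in\ker\mathsf B(t,y(t))$ for all $t\in[t_0,T]$. Also $\dot e=f_2(t,y,x_2)-f_2(t,y,\hat x_2)$. This is (2.6) after the stated replacements, so (2.7) follows with the same choice of $R$, $\xi$ and $\gamma$. Since $|x-\hat x|=|e|$, H1 holds and Proposition 2.1 applies. ∎

## IV. TRIANGULAR SYSTEMS

Let the functions $f_i$ and $a_i$ in (1.3) be $C^1$. The causal version of [2, Proposition 4.1] requires no Lyapunov function.

**Proposition 4.1.** *Let (1.3) be $M$-forward complete. Assume that, for all $t_0\ge0$, $y\in Y(t_0,M)$ and $i=1,\dots,n-1$,*

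$$a_i(t,y(t))\ne0\quad\text{for a.e. }t\ge t_0. \tag{4.1}$$

*Then the S-SODP is solvable for (1.3) with respect to $M$, by an observer with $Z(t)=x(t)$ for all $t\ge t_3$.*

**Proof.** We use the usual observability argument. Let $x$, $\hat x$ and $T$ be as in H1, so that their first components agree on $[t_0,T]$. If their first $i<n$ components agree there, the $i$-th equation gives $a_i(t,y(t))(x_{i+1}(t)-\hat x_{i+1}(t))=0$. By (4.1) and continuity, the next components agree too. Thus $\hat x=x$, and H1 holds with $\gamma=0$. In the proof of Proposition 2.1 we then have $v_m=x_0$ for every $m\ge3$. ∎

**Example 4.1.** Along the solutions of

$$\dot x_1=x_2\sin t,\qquad\dot x_2=-x_1\sin t-x_2^3,\qquad y=x_1$$

the norm $|x|$ does not increase, so Proposition 4.1 gives a causal switching observer with $M=\mathbb R^2$. The causal result [2, Proposition 5.5] does not apply, since $a_1=\sin t$ has zeros.

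## APPENDIX

**An observer of Luenberger form.** Here we keep the architecture of [2]: an output injection $\phi P^{-1}H'$, the radius $R=m$ for the $m$-th observer, and switching times that may depend on the entire output. We replace the multiplier construction of [2, Proposition 2.1 and Corollary 2.1] by a pointwise formula. It rests on the orthogonal splitting familiar from Finsler's lemma; see [4] for continuous multipliers in that lemma.

**Proposition A.1.** *Under the hypotheses of Proposition 2.2, for all $t_0\ge0$ and $\tau>0$ there is a switching observer with $\bar M=\{0\}$ and*

$$g_m(t,z,w)=F(t,\pi(t,z),w)+\phi(t)P^{-1}(t)H'(t)(w-H(t)z). \tag{A.1}$$

*Here $P,d$ are given by A2 with $R=m$, $s=t_{m-1}$, $\tau_0=\tau/2$, and $\pi(t,\cdot)$ is the projection onto a ball. Given $t_{m-1}$, the map $g_m(t,\cdot,\cdot)$ depends on $y$ only through $P(t)$, $\dot P(t)$ and $d(t)$.*

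Since $\dot P(t)$ is determined by the values of $P$ on $[t,t+\tau/2]$, each $g_m$ is $\tau$-noncausal under whichever convention of Remark 1.1 is used in A2.

**Proof.** *Step 1: a function depending only on $H$.* Let $\sigma(t)$ be the least nonzero singular value of $H(t)$, with $\sigma(t):=1$ if $H(t)=0$. This is a positive Borel function. So for each integer $j\ge1$ there is $\kappa_j>0$ such that $E_j:=\{t\in[0,j]:\kappa_j\sigma^2(t)<1\}$ has measure at most $2^{-j}/j$. Fix a continuous $\kappa$ with $\kappa\ge\kappa_j$ on $[j-1,j]$ for every $j$. For every continuous $c:[s,\infty)\to\mathbb R_{\ge0}$, $s\ge0$, we then have

$$\int_Ec(t)\,dt\le1,\qquad\text{where } E:=\{t\ge s:\kappa(t+c(t))\,\sigma^2(t)<1\}. \tag{A.2}$$

Indeed, if $t\in E$ and $t+c(t)\in[j-1,j]$, then $t\in E_j$ and $c(t)\le j$.

*Step 2: the $m$-th observer.* Given $s:=t_{m-1}$, take $Q,P,d$ from A3 with $R:=m$, $\tau_0:=\tau/2$ and $\xi:=1+\sqrt L\,\beta(s,t_0,m)\exp(\varepsilon_m+2)$. By (2.3b), the function

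$$\eta_m(t):=\sqrt L\,\beta(s,t_0,m)\exp\Big(2-\int_s^td(r)\,dr\Big)$$

stays below $\xi$ and tends to zero. Put $t_1:=t_0$ and, for $m\ge2$, choose $t_m\ge t_{m-1}+1$ such that $\eta_m\le1/m$ on $[t_m,\infty)$.

By the CP, $Q$ is bounded on compact intervals. Hence there is a continuous $\alpha$, chosen without reference to $y$, with $|A(t,q,w)|\le\alpha(t)$ for $q\in Q(t)$ and $w\in Y_m(t)$. Define

$$b:=(\alpha+|d|)|P|+|\dot P|,\qquad c(t):=\exp(t)\,b^2(t),\qquad\phi(t):=c(t)\,\kappa(t+c(t)).$$

Let $\pi(t,\cdot)$ be the nearest-point projection onto $B_{\beta(t,t_0,m)+\xi}$. With $w=y(t)$, the right side of (A.1) is globally Lipschitz in $z$ on compact time intervals. So the solution $z_m$ with $z_m(s)=0$ exists on $[s,\infty)$.

*Step 3: the error for $m\ge|x_0|$.* Let $e:=x-z_m$ and $V:=e'Pe$, so that $|e(s)|\le\beta(s,t_0,m)<\xi$. As long as $|e|\le\xi$ we have $\pi(t,z_m)=z_m$, and A1 gives, for some $q\in Q(t)$,

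$$\tfrac12\dot V=e'Se-dV-\phi|He|^2,\qquad S:=PA(t,q,y(t))+\tfrac12\dot P+dP,\qquad|S|\le b.$$

Write $e=u+v$ with $u\in\ker H(t)$ and $v\perp\ker H(t)$. Then $u'Su\le0$ by (2.3c), and $|v|\le\min\{|e|,|He|/\sigma\}$. With $E$ as in (A.2), it follows that

$$e'Se\le2b|e||v|\le\exp(-t)|e|^2+c|v|^2\le\rho|e|^2+\phi|He|^2,\qquad\rho(t):=\exp(-t)+c(t)\mathbf 1_E(t).$$

Hence $\dot V\le2(\rho-d)V$, and $\int_s^\infty\rho\le2$ by (A.2). Together with (2.3a), this gives $|e|\le\eta_m<\xi$. So $|e|$ never reaches $\xi$, and $|e|\le\eta_m$ on $[s,\infty)$. Therefore $|x-Z|\le1/m$ on $[t_m,t_{m+1})$ for every $m\ge\max\{2,|x_0|\}$. ∎

## REFERENCES

[1] P. Bernard, V. Andrieu and D. Astolfi, Observer design for continuous-time dynamical systems, *Annual Reviews in Control* 53 (2022), 224–248.

[2] D. Boskos and J. Tsinias, Sufficient conditions on the existence of switching observers for nonlinear time-varying systems, arXiv:1111.0414 (2011); *European Journal of Control* 19 (2013), 87–103. Our citations follow the numbering of the arXiv text.

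[3] D. Boskos and J. Tsinias, Observer design for nonlinear triangular systems with unobservable linearization, arXiv:1204.3284.

[4] J. Y. Ishihara, H. T. M. Kussaba and R. A. Borges, Existence of continuous or constant Finsler's variables for parameter-dependent systems, arXiv:1711.04570.

[5] I. Karafyllis and Z.-P. Jiang, Hybrid dead-beat observers for a class of nonlinear systems, *Systems & Control Letters* 60 (2011), 608–617.

[6] S. Knüfer and M. A. Müller, Nonlinear full information and moving horizon estimation: robust global asymptotic stability, arXiv:2105.02764.

[7] I. R. Manchester and J.-J. E. Slotine, Output-feedback control of nonlinear systems using control contraction metrics and convex optimization, arXiv:1406.1256.

[8] L. Praly, Nonlinear observers, article for the *Encyclopedia of Systems and Control*, Springer, 2014.

[9] R. G. Sanfelice and L. Praly, Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part I), arXiv:1412.6730.

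[10] J. D. Schiller and M. A. Müller, Robust stability of moving horizon estimation for continuous-time systems, arXiv:2305.06614.

[11] D. Theodosis, D. Boskos and J. Tsinias, Observer design for triangular systems under weak observability assumptions, arXiv:1612.00816.

[12] J. Tsinias, Time-varying observers for a class of nonlinear systems, *Systems & Control Letters* 57 (2008), 1037–1047.

[13] J. Tsinias and C. Kitsos, Observability and state estimation for a class of nonlinear systems, *IEEE Transactions on Automatic Control* 64 (2019), 2621–2628.
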